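# Conditional Decoupling under Partial Inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Brandão, Majenz, and Wilde [Phys. Rev. Lett. **121**, 040504 (2018)] identified the conditional quantum mutual information $I(A;B|E)$ as the least rate of noise on $AE$ that deconstructs, or conditionally erases, many copies of a tripartite state. Their theorem requires the joint state of all copies of $BE$ to stay nearly unchanged. We ask how far this requirement can be weakened for finite-dimensional systems, imposing it only on each set of at most a fraction $\alpha$ of the copies. Every state with $I(A;B|E)>0$ obeys a dichotomy, decided by a regularized less-noisy condition. Either inspecting single copies already forces the full cost, or the cost drops by $\Theta(1-\alpha)$ for every $\alpha<1$. For all pure states, and all states with $H(A|E)\le0$, we give a single-letter formula for both costs at every $\alpha$. For each $\alpha<1$ it yields open sets of states with arbitrarily large $I(A;B|E)$ and zero cost. In the other direction, if $B$ is tomographically complete for $AE$, then demanding exactly zero disturbance, even of single copies, raises both costs to $I(A;BE)$.

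---

***Introduction.*** Removing correlations from a quantum state takes noise, and the amount required measures those correlations. Groisman, Popescu, and Winter [1] showed that decoupling $A$ from $B$ by random unitaries on $A$ takes $I(A;B)$ bits of noise per copy. Berta, Brandão, Majenz, and Wilde [2,3] found the conditional version. There Alice acts on $AE$, must remove the correlations between $A$ and $B$ that are not mediated by $E$, and may disturb $BE$ only negligibly. The cost is the *conditional quantum mutual information (CQMI)* $I(A;B|E)$.

The lower bound rests on the disturbance condition, without which Alice could move the contents of $A$ into $E$. In Refs. [2,3] the condition concerns all $n$ copies of $BE$ jointly. Someone who later examines one copy, or a batch of limited size, needs less than that. This letter characterizes the states for which the converse can be improved to cover such an inspector, and computes the optimal cost on large classes of states. It also shows that the achievability statement cannot in general be improved to zero disturbance.

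All systems are finite dimensional, logarithms are binary, $F$ is the squared fidelity, and $D$ is the relative entropy. We fix a purification $\rho_{ABER}$ of $\rho_{ABE}$, to which entropies refer unless another state is indicated. Thus
$$
H(A|E)=H(BR)-H(E),\qquad I:=I(A;B|E)=H(A|E)+H(BE)-H(R). \tag{1}
$$

***Deconstruction and erasure under partial inspection.*** As in Ref. [2], a protocol consists of an ancilla state $\theta_{A'}$ of any finite dimension and unitaries $U^1,\dots,U^M$ on $A^nA'E^n$. Its output is
$$
\omega=\frac1M\sum_{i=1}^M U^i\big(\rho_{ABER}^{\otimes n}\otimes\theta_{A'}\big)U^{i\dagger}.
$$
It *deconstructs* the state if some channel $\mathcal R:E^n\to A^nA'E^n$ satisfies
$$
F\big(\omega_{A^nA'B^nE^n},\mathcal R(\omega_{B^nE^n})\big)\ge1-\varepsilon. \tag{2}
$$
It *conditionally erases* the state if (2) holds with a channel $\mathcal R$ that merely appends a maximally mixed state on a subspace of $A^nA'$.

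We keep these global goals and change only the disturbance condition. For $\alpha\in[0,1]$ let $k=\max\{1,\lfloor\alpha n\rfloor\}$, and require
$$
F\big(\omega_{B_SE_S},\rho_{BE}^{\otimes |S|}\big)\ge1-\varepsilon\quad\text{for all }S\subseteq\{1,\dots,n\}\text{ with }|S|\le k. \tag{3}
$$
Let $\mathcal D_\alpha$ be the infimum of all $r$ such that, for every $\varepsilon>0$ and all large $n$, some deconstruction protocol satisfies (3) with $\log M\le nr$. Define $\mathcal C_\alpha$ likewise for conditional erasure. The case $\alpha=0$ is inspection of single copies. The theorem of Ref. [2] states that $\mathcal D_1=\mathcal C_1=I$, so
$$
0\le\mathcal D_0\le\mathcal D_\alpha\le\mathcal C_\alpha\le I. \tag{4}
$$

***Compatible states.*** Alice cannot affect $BR$, and she must preserve each copy of $BE$. This suggests the compact convex set
$$
\Gamma=\{\text{states }\tau_{BER}:\ \tau_{BE}=\rho_{BE},\ \tau_{BR}=\rho_{BR}\}.
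$$
Let $\sigma_{BER}$ be its element of largest entropy, let $\mathcal K$ be the support of $\sigma$, and put
$$
J:=H(\sigma)+H(BE)-H(R). \tag{5}
$$
This is a concave maximization over one copy. Since $\rho_{BER}\in\Gamma$, we have $J\ge I(A;BE)$.

Every $\tau\in\Gamma$ is supported on $\mathcal K$. Indeed, for $\sigma_t=(1-t)\sigma+t\tau$,
$$
H(\sigma)\ge H(\sigma_t)\ge(1-t)H(\sigma)+tH(\tau)+tD(\tau\|\sigma_t),
$$
so $D(\tau\|\sigma_t)$ stays bounded as $t\to0$.

We single out three properties of a state.

- It is *rigid* if $BR$ is less noisy than $BE$, in the sense that for all $m$ and all states $\tau$ on $\mathcal K^{\otimes m}$,
$$
D(\tau_{B^mE^m}\|\rho_{BE}^{\otimes m})\le D(\tau_{B^mR^m}\|\rho_{BR}^{\otimes m}). \tag{6}
$$
- It is *degradable* if one channel $E\to R$ maps $\tau_E$ to $\tau_R$ for all states $\tau$ on $\mathcal K$. A pure state $\rho_{ABE}$ has trivial $R$, so it is degradable, with $J=2H(A)$.
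- It is *complete* if the operators $\operatorname{Tr}_B[O_B\rho_{ABE}]$, with $O_B$ arbitrary, span all operators on $AE$. For $|B|\ge|A||E|$, such states form an open dense set.

***Main result.*** The converse of Ref. [2] either extends all the way to single copies or fails for every fixed fraction below one.

**Theorem 1.** *Let $I>0$. If $\rho$ is rigid, then $\mathcal D_\alpha=\mathcal C_\alpha=I$ for all $\alpha\in[0,1]$. Otherwise there is a $c>0$, depending on $\rho$, such that for all $\alpha\in[0,1]$,*
$$
I-(1-\alpha)J\le\mathcal D_\alpha\le\mathcal C_\alpha\le I-(1-\alpha)c.
$$

**Theorem 2.** *If $H(A|E)\le0$, or if $\rho$ is degradable (in particular, if $\rho_{ABE}$ is pure), then for all $\alpha\in[0,1]$,*
$$
\mathcal D_\alpha=\mathcal C_\alpha=\max\big\{0,\ 2H(A|E),\ I-(1-\alpha)J\big\}. \tag{7}
$$
*For an arbitrary state the right-hand side is an upper bound on both costs, and equality holds whenever $(1-\alpha)J\le I(A;E)-I(A;R)$.*

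**Theorem 3.** *Let $\rho$ be complete, and replace (3) by the exact condition $\omega_{B_jE_j}=\rho_{BE}$ for every copy $j$. Then both costs equal $I(A;BE)$. The same holds under the condition $\omega_{B^nE^n}=\rho_{BE}^{\otimes n}$.*

For complete states no optimization remains, and any saving requires entanglement.

**Corollary 4.** *Let $\rho$ be complete. Then $\Gamma=\{\rho_{BER}\}$, and for all $\alpha$:*

*(i) if $H(A|E)\le0$, then $\mathcal D_\alpha=\mathcal C_\alpha=\max\{0,\ \alpha I(A;BE)-I(A;E)\}$;*

*(ii) if $\rho_{ABE}$ is separable across $AB:E$, then $\mathcal D_\alpha=\mathcal C_\alpha=I$.*

*Proof.* Any $\tau\in\Gamma$ extends $\rho_{BR}$, so it arises from $\rho_{ABER}$ through a channel $AE\to E$. Since $\tau_{BE}=\rho_{BE}$, this channel agrees with $\operatorname{Tr}_A$ on a spanning set. Hence $\tau=\rho_{BER}$ and $J=I(A;BE)$, and (i) follows from (7).

A separable state has an extension $\rho_{ABEE'}$ with $\rho_{ABE'}=\rho_{ABE}$. Some channel $\mathcal T:R\to E$ therefore maps $\rho_{ABR}$ to $\rho_{ABE}$. The operators $\langle a|_A\,\rho_{ABER}\,|a'\rangle_A$ span all operators on $\mathcal K$, so $\mathcal T\circ\operatorname{Tr}_E=\operatorname{Tr}_R$ there. Data processing under $\mathcal T^{\otimes m}$ gives (6). Now use Theorem 1, or (4) if $I=0$. ∎

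***Previous work.*** The closest results are those of Refs. [2,3], which concern $\alpha=1$. For $\alpha<1$ we know of no earlier bounds beyond (4). Wakakuwa, Soeda, and Murao [4] study Markovianization by unitaries on $A$ alone and find costs above the CQMI. In Theorem 3 that restriction on Alice is derived from the disturbance condition. The rest of its proof follows the pattern of the converses for blind compression [5].

It is well known that a state can look memoryless on subsystems and still have low entropy. Page's random states [6] are the standard example, and Girardi *et al.* [7] study coding for locally memoryless sources. Here such a state must be produced from a given source without access to $B$ or $R$. The inspector resembles the eavesdropper of the wiretap channel of type II [8]. Condition (6) is a fixed-input form of the regularized less-noisy order [9,10], and our passage from relative entropies to a binary ensemble is taken from that literature. Ref. [2] proposed looking for a link between conditional decoupling, resolvability and wiretap channels, and Theorem 1 provides one.

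Our protocols use established tools: decoupling by random projections [11], Gaussian codes [12], the three-register form of state redistribution [13], quantum covering [14], and Ahlswede's elimination of randomness [15].

***Converse.*** By (4) it suffices to bound the deconstruction cost.

**Proposition 5.**

*(i) Every state satisfies $\mathcal D_\alpha\ge I-(1-\alpha)J$.*

*(ii) Rigid states satisfy $\mathcal D_0\ge I$.*

*(iii) Degradable states satisfy $\mathcal D_0\ge2H(A|E)$.*

Below, $\delta$ denotes any quantity that depends only on $\rho$ and $\varepsilon$ and vanishes as $\varepsilon\to0$. The symbols $\gtrsim,\lesssim,\approx$ hide an additive term $n\delta$. We use the Alicki–Fannes–Winter bound [16]: if $\frac12\|\xi-\xi'\|_1\le t\le1$, then
$$
|H(X|Y)_\xi-H(X|Y)_{\xi'}|\le2t\log|X|+(1+t)\,h\big(\tfrac{t}{1+t}\big), \tag{8}
$$
where $h$ is the binary entropy. The bound does not depend on $|Y|$.

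*Proof.* Mixing $M$ unitaries raises the entropy of $A^nA'B^nE^n$ by at most $\log M$, and it does not lower the entropy of $A^nA'E^n$. Together with (2), (8) and data processing, this gives
$$
\log M\ge H(B^n|A^nA'E^n)_\omega-nH(B|AE)\gtrsim H(B^n|E^n)_\omega-nH(B|AE).
$$
Subadditivity and (3) give $H(E^n)_\omega\lesssim nH(E)$. Hence
$$
\log M\gtrsim nI-\Delta,\qquad \Delta:=nH(BE)-H(B^nE^n)_\omega. \tag{9}
$$
It remains to bound $\Delta$.

Note that $\omega_{B^nR^n}=\rho_{BR}^{\otimes n}$. The states on $BER$ with marginal $\rho_{BR}$, and with fidelity at least $1-\varepsilon$ to $\rho_{BE}$ on $BE$, form compact sets that decrease to $\Gamma$ as $\varepsilon\to0$. So each $\omega_j:=\omega_{B_jE_jR_j}$ lies within trace distance $\delta$ of $\Gamma$.

(i) Weak monotonicity of the entropy gives
$$
H(B_jE_j|B_{<j}E_{<j})_\omega\ge-H(B_jE_j|R_j)_\omega\ge H(R)-H(\sigma)-\delta=H(BE)-J-\delta.
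$$
By (3) and (8), the first $k$ copies of $BE$ have entropy $\gtrsim kH(BE)$. Applying the chain rule to the remaining copies yields
$$
\Delta\lesssim(n-k)J. \tag{10}
$$
Insert this in (9), and let $n\to\infty$ and then $\varepsilon\to0$.

For the other two parts we first move the output into $\mathcal K^{\otimes n}$. Let $\Pi$ project onto $\mathcal K$, and define
$$
\mathcal P(\xi)=\Pi\xi\Pi+\operatorname{Tr}[(1-\Pi)\xi]\,\sigma,\qquad\tilde\omega=\mathcal P^{\otimes n}(\omega_{B^nE^nR^n}).
$$
Since $\operatorname{Tr}\Pi\omega_j\ge1-\delta$, gentle measurement gives $\|\mathcal P_j(\omega)-\omega\|_1\le\delta$.

Apply the maps $\mathcal P_j$ one at a time, in the spirit of Wasserstein continuity [17]. By contractivity, step $j$ moves the state by at most $\delta$. It also fixes the marginal on all other copies. For $X$ any collection of the systems $B,E,R$, it therefore changes $H(X^n)$ only through $H(X_j|X_{\ne j})$, and so by at most $\delta$. Consequently
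$$
H(X^n)_{\tilde\omega}\approx H(X^n)_\omega,\qquad\|\tilde\omega_j-\omega_j\|_1\le\delta. \tag{11}
$$

(ii) For $X=BE$ and $X=BR$, the state $\tilde\omega_{X^n}$ is supported within the support of $\rho_X^{\otimes n}$. By (11),
$$
D(\tilde\omega_{X^n}\|\rho_X^{\otimes n})=-H(X^n)_{\tilde\omega}-\sum_j\operatorname{Tr}\tilde\omega_{X_j}\log\rho_X\approx nH(X)-H(X^n)_\omega.
$$
The last expression equals $\Delta$ for $X=BE$ and vanishes for $X=BR$. So (6) gives $\Delta\lesssim0$.

(iii) Purify $\tilde\omega$ by a system $V$. By linearity, the $n$-fold degrading channel maps $\tilde\omega_{VE^n}$ to $\tilde\omega_{VR^n}$. Hence $H(V|E^n)_{\tilde\omega}\le H(V|R^n)_{\tilde\omega}$, that is,
$$
H(B^nE^n)_{\tilde\omega}\ge H(B^nR^n)_{\tilde\omega}-H(E^n)_{\tilde\omega}+H(R^n)_{\tilde\omega}\gtrsim n\big[H(A|E)+H(R)\big].
$$
By (1) and (11), $\Delta\lesssim n[I-2H(A|E)]$. ∎

*Proof of Theorem 3.* The theorem of Ref. [2] with trivial conditioning system decouples $A$ from $BE$ at rate $I(A;BE)$ without touching $BE$. This proves achievability.

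For the converse, the exact condition gives $\omega_j\in\Gamma=\{\rho_{BER}\}$. So $\omega_{B^nE^nR^n}$ is supported on $\mathcal K^{\otimes n}$, where now $\mathcal K=\operatorname{supp}\rho_{BER}$. Purify $\theta$ by $R'$. Each vector $U^i|\rho\rangle^{\otimes n}|\theta\rangle$ then equals $O^i|\rho\rangle^{\otimes n}$ for some operator $O^i:A^n\to A^nA'R'$.

Completeness makes $\rho_{AE}$ invertible, so $U^i|\theta\rangle=O^i\otimes1_{E^n}$ as operators on $A^nE^n$. On $A^n\otimes\operatorname{supp}\theta\otimes E^n$, each $U^i$ is therefore an isometry tensored with $1_{E^n}$. It follows that $\omega_{B^nE^n}=\rho_{BE}^{\otimes n}$ and that the entropy of $A^nA'$ does not decrease. Hence
$$
\log M\ge H(B^nE^n|A^nA')_\omega-nH(BE|A). \tag{12}
$$

Dilate the recovery channel in (2) to an isometry $E^n\to E^nV$, with $A^nA'$ a part of $V$. Apply it to $\rho_{\tilde ABER}^{\otimes n}$, where $\tilde A$ is a relabeling of $A$, and call the resulting pure state $\xi$. The marginal $\xi_{\tilde A_jB_jE_jR_j}$ arises from $\rho$ through a channel on $E$ that preserves $\rho_{BE}$ with fidelity at least $1-\varepsilon$. By completeness, only the identity channel preserves $\rho_{BE}$ exactly. By compactness, this marginal is thus within $\delta$ of the pure state $\rho$.

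Subadditivity now gives $H(V)_\xi=H(\tilde A^nB^nE^nR^n)_\xi\le n\delta$. Using (2) and (8),
$$
H(B^nE^n|A^nA')_\omega\gtrsim H(B^nE^n|V)_\xi\ge H(B^nE^n)_\xi-2H(V)_\xi\gtrsim nH(BE).
$$
With (12), this gives $\log M\gtrsim nI(A;BE)$. ∎

***Achievability.*** By (4) it suffices to construct conditional erasure protocols.

**Proposition 6.**

*(i) Every state satisfies $\mathcal C_\alpha\le\max\{0,\,2H(A|E),\,I-(1-\alpha)J\}$.*

*(ii) If $I>0$ and $\rho$ is not rigid, then there is a $c>0$ with $\mathcal C_\alpha\le I-(1-\alpha)c$ for all $\alpha$.*

We use typicality in the following form. Let $\xi$ be a tensor product of at most $n$ states from a fixed finite list. Its *typical projector* selects the eigenvalues within a factor $2^{n^{2/3}}$ of $2^{-H(\xi)}$. By Chebyshev's inequality it has weight $1-O(n^{-1/3})$, uniformly in the choice of factors.

We also need a Gaussian version of the standard decoupling estimate. Write $\pi_C$ for the maximally mixed state on $C$.

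**Lemma 7.** *Let $\psi_{VXY}$ be pure. Let $P_X$ and $Q_Y$ be projectors, each of weight at least $1-\eta$ in $\psi$, with $\operatorname{Tr}P\le2^a$ and $\|Q\psi_YQ\|_\infty\le2^{-b}$. Let $G:V\to CC'$ have independent centered complex Gaussian entries of variance $1/|CC'|$, and put $\phi=G\psi G^\dagger$. Then*
$$
\mathbb E\|\phi_{CX}-\pi_C\otimes\psi_X\|_1\le4\sqrt{2\eta}+\sqrt{2^{a-b}|C|/|C'|}.
$$

*Proof.* Put $|\psi'\rangle=PQ|\psi\rangle$ and $\phi'=G\psi'G^\dagger$. Then $\|\psi-\psi'\|_1\le2\sqrt{2\eta}$. Since $\mathbb E\,G^\dagger G=1$, splitting $\psi-\psi'$ into positive and negative parts also gives $\mathbb E\|\phi-\phi'\|_1\le2\sqrt{2\eta}$.

Wick's formula gives $\mathbb E\phi'_{CX}=\pi_C\otimes\psi'_X$ and
$$
\mathbb E\|\phi'_{CX}-\pi_C\otimes\psi'_X\|_2^2=\frac{\operatorname{Tr}(\psi'_{VX})^2}{|C'|}=\frac{\operatorname{Tr}(\psi'_Y)^2}{|C'|}\le\frac{2^{-b}}{|C'|},
$$
because $\psi'_Y\le Q\psi_YQ$. The operator inside the norm has rank at most $2^a|C|$. The Cauchy–Schwarz and triangle inequalities finish the proof. ∎

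The next lemma is the counterpart of (9). It turns an entropy deficit on $B^nE^n$ into an equal saving of noise, provided the deficit is invisible on $B^nR^n$, on $E^n$, and to the inspector. Call $B^nR^n$, $E^n$ and the systems $B_SE_S$ with $|S|\le k$ the *tested systems*.

**Lemma 8.** *Let $s$ be real. For each $n$, let $\Omega$ be a random state on $B^nE^nR^n$ and $P$ a jointly distributed projector on $B^nE^n$. Suppose that, as $n\to\infty$,*

*(a) $\mathbb E\|\Omega_X-(\rho^{\otimes n})_X\|_1\to0$ uniformly over the tested systems $X$;*

*(b) $\mathbb E\operatorname{Tr}P\Omega\to1$, and $\operatorname{Tr}P\le2^{n(H(BE)-s)+o(n)}$ with a deterministic $o(n)$.*

*Then $\mathcal C_\alpha\le\max\{0,I-s\}$.*

*Proof.* We first remove the randomness. Conditions (a) and (b) involve at most $2^n+3$ error variables, each with values in $[0,2]$. Draw $n^2$ independent samples of $(\Omega,P)$. By Hoeffding's inequality, a given sample mean exceeds its expectation by $n^{-1/4}$ with probability at most $\exp(-n^{3/2}/2)$. For large $n$, some draw makes all the sample means small. Replace $\Omega$ by the average of the sampled states, and $P$ by the projector onto the sum of the sampled ranges. Then (a) and (b) hold for a deterministic pair.

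Fix $r>\max\{0,I-s\}$, and set $\gamma=(r-I+s)/2>0$ and $q_2=r/2$. Choose $q_0,q_1\ge0$ to satisfy the first equation below. The second then follows from (1):
$$
\begin{aligned}
q_0+q_2-q_1&=H(BR)-H(E)+\gamma,\\
q_1+q_2-q_0&=H(BE)-s-H(R)+\gamma.
\end{aligned} \tag{13}
$$
Purify $\Omega$ by $V$. Apply a Gaussian map $G:V\to C_0C_1C_2$ with $|C_i|=\lceil2^{nq_i}\rceil$, obtaining $\phi$.

For $Y=E$ and $Y=R$, let $Q_{Y^n}$ select the eigenvalues of $\Omega_{Y^n}$ that are at most $2^{-n(H(Y)-\gamma/2)}$. Its complement has rank at most $2^{n(H(Y)-\gamma/2)}$. By typicality the complement has vanishing weight in $\rho_Y^{\otimes n}$, and by (a) also in $\Omega_{Y^n}$.

Now use Lemma 7 twice:

- with $C=C_1$, the typical projector of $\rho_{BR}^{\otimes n}$, and $Q_{E^n}$;
- with $C=C_0$, the projector $P$, and $Q_{R^n}$.

By (13), both bounds tend to zero. So some choice of $G$ gives
$$
\|\phi_{C_1B^nR^n}-\pi_{C_1}\otimes\rho_{BR}^{\otimes n}\|_1\to0,\qquad\|\phi_{C_0B^nE^n}-\pi_{C_0}\otimes\Omega_{B^nE^n}\|_1\to0. \tag{14}
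$$
In particular $\operatorname{Tr}\phi\to1$, and we may normalize $\phi$.

Take the ancilla $A'=C_0C_1'C_2$ in the state $|0\rangle\langle0|_{C_0C_2}\otimes\pi_{C_1'}$, where $|C_1'|=|C_1|$, and regard $C_1$ as its purifying system. The purified input and the vector $|0\rangle_{A^nC_1'}|\phi\rangle$ live on the same systems. By (14), their marginals on $C_1B^nR^n$ are $o(1)$ apart. Uhlmann's theorem gives a unitary on the complement $A^nA'E^n$ that maps the first vector to within $o(1)$ of the second.

Follow this unitary by a uniformly random Heisenberg–Weyl operator on $C_2$, so that $M=|C_2|^2$. By (14), the output on $A^nA'B^nE^n$ is within $o(1)$ of
$$
|0\rangle\langle0|_{A^nC_1'}\otimes\pi_{C_0C_2}\otimes\Omega_{B^nE^n}.
$$
This is conditional erasure at asymptotic rate $r$, and (a) gives (3). ∎

*Proof of Proposition 6(i).* Let $r$ exceed the stated maximum, and put $q=r-H(A|E)$. By (1),
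$$
q>|H(A|E)|,\qquad q>H(BE)-H(R)-(1-\alpha)J. \tag{15}
$$
Let $\psi_{WBER}$ purify $\sigma$. Apply a Gaussian map $W^n\to C'$ with $|C'|=\lceil2^{nq}\rceil$ to $\psi^{\otimes n}$, obtaining $\phi$. Set $\Omega=\phi_{B^nE^nR^n}/\operatorname{Tr}\phi$.

Let $X$ be a tested system and $Y$ its complement in $B^nE^nR^n$. The states $\sigma^{\otimes n}$ and $\rho^{\otimes n}$ agree on $X$. Use Lemma 7 with trivial $C$ and with typical projectors, so that $a-b=H(X)-H(Y)+2n^{2/3}$, evaluated in $\sigma^{\otimes n}$. The entropy difference is
$$
H(X)-H(Y)=\begin{cases}
nH(A|E), & X=B^nR^n,\\
-nH(A|E), & X=E^n,\\
n[H(BE)-H(R)]-(n-k)J, & X=B_SE_S,\ |S|=k.
\end{cases}
$$
In the last case we used $H(Y)=kH(R)+(n-k)H(\sigma)$. By (15), the expected errors vanish uniformly. Smaller sets $S$ follow by taking partial traces. Normalization adds at most $\mathbb E|1-\operatorname{Tr}\phi|\to0$, so (a) holds.

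Let $\Theta$ be the typical projector of $\rho_R^{\otimes n}$, and let $P$ project onto the support of the $B^nE^n$ marginal of $\Theta|\phi\rangle$. The Schmidt decomposition gives $\operatorname{Tr}P\le|C'|\operatorname{Tr}\Theta$. Moreover,
$$
\mathbb E\operatorname{Tr}(1-P)\phi\le\mathbb E\operatorname{Tr}(1-\Theta)\phi=\operatorname{Tr}(1-\Theta)\rho_R^{\otimes n}\to0.
$$
So (b) holds with $s=H(BE)-H(R)-q=I-r$, and Lemma 8 gives $\mathcal C_\alpha\le r$. ∎

*Proof of Proposition 6(ii).* For a state $\tau$ on $\mathcal K^{\otimes m}$ and a subsystem $X$, write $D_X(\tau)=D(\tau_X\|(\sigma^{\otimes m})_X)$, which is finite. We first find $m$ and $\tau$ such that
$$
D_{B^mE^m}(\tau)>\max\{D_{B^mR^m}(\tau),\ D_{E^m}(\tau)\}. \tag{16}
$$
Since $\rho$ is not rigid, some $\tau'$ violates (6).

There is also a state $\tau''$ on $\mathcal K$ with $D_{BE}(\tau'')>D_E(\tau'')$. To see this, recall Petz's theorem [18]: if $D_{BE}(\tau)=D_E(\tau)$, then the Petz map $E\to BE$, which depends only on $\rho_{BE}$, sends $\tau_E$ to $\tau_{BE}$. Suppose this equality held for all states on $\mathcal K$. As $\rho_{BER}$ is supported on $\mathcal K$, the Petz map would by linearity send $\rho_{AE}$ to $\rho_{ABE}$, contradicting $I>0$.

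By additivity and data processing, $\tau'^{\otimes l}\otimes\tau''$ satisfies (16) for large $l$.

Now choose a solution $\tau$ of (16) with $m$ as small as possible. Then
$$
D_{B_TE_T}(\tau)<D_{B^mE^m}(\tau)\quad\text{for all }T\subsetneq\{1,\dots,m\}. \tag{17}
$$
For empty $T$ this follows from (16). For any other $T$, equality would make the marginal of $\tau$ on $T$ a smaller solution.

For small $p>0$, both $\tau^1=\tau$ and $\tau^0=(\sigma^{\otimes m}-p\tau)/(1-p)$ are states on $\mathcal K^{\otimes m}$. Let a bit $Z$, equal to $1$ with probability $p$, select between them. The average state is $\sigma^{\otimes m}$, and
$$
I(Z;X)=pD_X(\tau)+(1-p)D_X(\tau^0)=pD_X(\tau)+O(p^2).
$$
Here we used $D(\xi\|\zeta)\le\operatorname{Tr}[(\xi-\zeta)^2\zeta^{-1}]/\ln2$. By (16) and (17), we can fix $p$ and $\kappa>0$ such that $\chi:=I(Z;B^mE^m)$ exceeds each of $I(Z;B^mR^m)$, $I(Z;E^m)$ and $I(Z;B_TE_T)$, for proper subsets $T$, by at least $\kappa$.

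The case $\alpha=1$ is covered by (4), so let $\alpha<1$ and $0<t<(1-\alpha)\kappa$. Put $N=\lfloor n/m\rfloor$ and, for $z\in\{0,1\}^N$,
$$
\tau^z=\tau^{z_1}\otimes\dots\otimes\tau^{z_N}\otimes\sigma^{\otimes(n-mN)}.
$$
Draw $L=\lceil2^{N(\chi-t)}\rceil$ independent strings $z(1),\dots,z(L)$, each consisting of $N$ independent copies of $Z$. Set $\Omega=\frac1L\sum_\ell\tau^{z(\ell)}$.

An inspected set contains at most $k/m\le\alpha N+2$ whole blocks. Every tested system $X$ therefore satisfies
$$
I(Z^N;X)\le N\big[\chi-(1-\alpha)\kappa\big]+2\kappa. \tag{18}
$$

We spell out the covering estimate to show that it is uniform in $X$. Let $\Theta$ be the typical projector of $(\sigma^{\otimes n})_X$. Let $Q^z_X$ select the eigenvalues of $\tau_X^z$ within a factor $2^{n^{2/3}}$ of $2^{-H(X|Z^N)}$. The blocks are independent, so by Chebyshev's inequality both projectors have expected weight $1-O(n^{-1/3})$ in $\tau_X^z$.

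By gentle measurement, the operator $\Theta Q_X^z\tau_X^z\Theta$ is at expected trace distance $O(n^{-1/6})$ from $\tau_X^z$. Its squared Hilbert–Schmidt norm is at most $2^{-H(X|Z^N)+n^{2/3}}$. Averaging $L$ independent samples divides the variance by $L$. The Cauchy–Schwarz inequality on the range of $\Theta$ then gives
$$
\mathbb E\|\Omega_X-(\sigma^{\otimes n})_X\|_1\le O(n^{-1/6})+\sqrt{2^{I(Z^N;X)+2n^{2/3}}/L}.
$$
By (18), this proves (a).

For (b), let $P$ project onto the sum of the ranges of the projectors $Q^{z(\ell)}_{B^nE^n}$, defined in the same way. Its expected weight in $\Omega$ tends to one, and
$$
\operatorname{Tr}P\le L\,2^{nH(BE)-N\chi+n^{2/3}}=2^{n(H(BE)-t/m)+o(n)}.
$$
Lemma 8 gives $\mathcal C_\alpha\le\max\{0,I-t/m\}$. Let $t\to(1-\alpha)\kappa$, and take $c=\min\{I,\kappa/m\}$. ∎

***Discussion.*** Theorem 1 follows from (4), Proposition 5(i,ii) and Proposition 6(ii). Theorem 2 follows from Proposition 5(i,iii), Proposition 6(i) and the identity
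$$
I-2H(A|E)=I(A;E)-I(A;R).
$$
The right-hand side, when positive, is twice the ancilla rate quoted in Ref. [2]. So if $I>0$ and that ancilla rate is positive, the cost is below the CQMI for every $\alpha<1$. On the other hand, (9) and (10) show that inspecting $k=n-o(n)$ copies enforces the full CQMI for every state. No fixed fraction below one can replace $n-o(n)$ in this statement.

For pure states, (7) reads
$$
\mathcal D_\alpha=\mathcal C_\alpha=\max\{0,\ 2H(A|E),\ I(A;B)-2(1-\alpha)H(A)\}.
$$
Under inspection of single copies, the cost is thus twice the positive part of the conditional entropy. This is the quantity that governs the work cost of erasure with a quantum memory [19]. For the three-qubit GHZ state, whose CQMI is one bit, the cost is $\max\{0,2\alpha-1\}$.

The saving can be the entire cost, however close $\alpha$ is to one. Let $A$ share $u$ Bell pairs with $B$ and $v$ Bell pairs with $E$. Then
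$$
I=2u,\qquad H(A|E)=u-v,\qquad I-(1-\alpha)I(A;BE)=2\alpha u-2(1-\alpha)v.
$$
For fixed $\alpha<1$ and large $v$, the last two quantities are negative, and they remain so on a neighborhood of this state. Since $J\ge I(A;BE)$, both costs vanish on that neighborhood, while the CQMI stays close to $2u$.

If $B$ is embedded in a large enough space, the neighborhood contains complete states. For these, each output copy $\omega_{B_jE_jR_j}$ converges to $\rho_{BER}$. So $E_j$ looks untouched even to an observer who holds $B_jR_j$, although $E^n$ has absorbed all but $o(n)$ bits of Alice's mutual information with $B^n$. The same states cost about $2u$ under global inspection and, by Theorem 3, about $2(u+v)$ under exact preservation of single copies.

***Conclusion.*** Among states with positive CQMI, the converse for conditional decoupling survives partial inspection exactly for the rigid ones. For degradable states and states with $H(A|E)\le0$, the whole trade-off is given by (7).

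Two questions remain open. For non-rigid states outside these classes we have determined the order $\Theta(1-\alpha)$ of the saving, but its exact value only in the range given in Theorem 2. Also, condition (6) involves all block lengths, and we do not know whether a bounded number of copies suffices to decide it.

**References**

[1] B. Groisman, S. Popescu, and A. Winter, Phys. Rev. A **72**, 032317 (2005).

[2] M. Berta, F. G. S. L. Brandão, C. Majenz, and M. M. Wilde, Phys. Rev. Lett. **121**, 040504 (2018), arXiv:1808.00135.

[3] M. Berta, F. G. S. L. Brandão, C. Majenz, and M. M. Wilde, Phys. Rev. A **98**, 042320 (2018), arXiv:1609.06994.

[4] E. Wakakuwa, A. Soeda, and M. Murao, IEEE Trans. Inf. Theory **63**, 1280 (2017); **63**, 5360 (2017).

[5] M. Koashi and N. Imoto, Phys. Rev. Lett. **87**, 017902 (2001); Z. Baghali Khanian and A. Winter, arXiv:1912.08506.

[6] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

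[7] F. Girardi, N. Datta, G. De Palma, and L. Lami, arXiv:2605.18726.

[8] L. H. Ozarow and A. D. Wyner, AT&T Bell Lab. Tech. J. **63**, 2135 (1984); Z. Goldfeld, P. Cuff, and H. H. Permuter, IEEE Trans. Inf. Theory **62**, 3863 (2016).

[9] S. Watanabe, Phys. Rev. A **85**, 012326 (2012).

[10] C. Hirche, C. Rouzé, and D. Stilck França, Quantum **6**, 862 (2022), arXiv:2011.05949, Prop. 2.3.

[11] M. Horodecki, J. Oppenheim, and A. Winter, Nature **436**, 673 (2005); F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, Commun. Math. Phys. **328**, 251 (2014).

[12] P. Hayden, P. W. Shor, and A. Winter, Open Syst. Inf. Dyn. **15**, 71 (2008).

[13] M.-Y. Ye, Y.-K. Bai, and Z. D. Wang, Phys. Rev. A **78**, 030302 (2008); J. Oppenheim, arXiv:0805.1065.

[14] R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).

[15] R. Ahlswede, Z. Wahrscheinlichkeitstheorie verw. Gebiete **44**, 159 (1978).

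[16] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[17] G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, IEEE Trans. Inf. Theory **67**, 6627 (2021).

[18] D. Petz, Commun. Math. Phys. **105**, 123 (1986); P. Hayden, R. Jozsa, D. Petz, and A. Winter, Commun. Math. Phys. **246**, 359 (2004).

[19] L. del Rio, J. Åberg, R. Renner, O. Dahlsten, and V. Vedral, Nature **474**, 61 (2011).
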